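# A Short Regret Analysis of Unimodal Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Unimodal Thompson Sampling* (UTS) runs Thompson Sampling around the arm with the best empirical mean. Trinh, Kaufmann, Vernade and Combes (2020) proved that it is asymptotically optimal for Bernoulli unimodal bandits, and hence for rank-one bandits, for every leader exploration parameter $\gamma\ge2$. Their proof adapts two different analyses of Thompson Sampling. We give a short proof of the same theorem whose only external tool is the Chernoff–Hoeffding bound. The main observation is that a well-estimated sub-optimal leader caps the empirical means of all arms, so that the probability of drawing a better neighbor has an explicit lower bound.

## 1. Introduction

Suppose that an advertisement consists of a picture $i$ and a slogan $j$, and is clicked with probability $u_iv_j$. Learning the best pair from clicks is a *rank-one bandit* problem (Katariya et al., 2017a,b). When all factors are positive, any sub-optimal pair can be improved by changing one component, so a learner may hope to explore only around its current favorite. *Unimodal bandits* formalize this property on an arbitrary graph.

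Let $V$ be a finite set of at least two arms, with unknown means $\boldsymbol\mu\in[0,1]^V$. At round $t$ the learner draws an arm $K(t)$ and observes a fresh Bernoulli reward of mean $\mu_{K(t)}$. Writing $\mu_\star=\max_k\mu_k$ and $\Delta_k=\mu_\star-\mu_k$, the regret of an algorithm $\mathcal A$ is
$$
R_{\boldsymbol\mu}(T,\mathcal A)=\mathbb E\Big[\sum_{t=1}^T\Delta_{K(t)}\Big].
$$
Optimal rates involve the divergence $\mathrm{kl}(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$, with the usual conventions at $0$ and $1$.

UTS is due to Paladino et al. (2017). The main theorem of Trinh et al. (2020) states that its regret matches the asymptotic lower bound for unimodal bandits. Most of their proof is spent showing that a sub-optimal arm is rarely the empirical leader.

**Contributions.** We reprove that theorem for all graphs, all $\gamma\ge2$ and all unimodal mean vectors, including those with entries equal to $0$ or $1$. The time spent under a sub-optimal leader is controlled by a one-round inequality and a sum of likelihood ratios. The time spent under the optimal leader needs only concentration. No earlier result on Thompson Sampling is assumed, and the constants are explicit.

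**Outline.** Section 2 recalls the unimodal model and what the existing proof requires. Section 3 presents the algorithm, the theorem and its proof, with two short lemmas deferred to the appendix. Section 4 describes related work and the origin of the ideas we use.

## 2. Rank-One and Unimodal Bandits

Let $G$ be an undirected graph on $V$, without loops and with maximal degree $d$. We write $\mathcal N(k)$ for the set of neighbors of $k$, and $\mathcal N^+(k)=\mathcal N(k)\cup\{k\}$.

**Definition 1.** The vector $\boldsymbol\mu$ is *unimodal with respect to $G$* if it has a unique maximizer $k_\star$, and every other arm is joined to $k_\star$ by a path along which the means strictly increase.

As $V$ is finite, the path condition says exactly that each $k\ne k_\star$ has a neighbor with a strictly larger mean.

### 2.1 The rank-one case and the lower bound

Let $\mu_{(i,j)}=u_iv_j$, where $\boldsymbol u$ and $\boldsymbol v$ are nonzero vectors with entries in $[0,1]$ and unique maximizers $i_\star$ and $j_\star$. Assume that one of the two vectors has no zero entry. Trinh et al. (2020) observed that $\boldsymbol\mu$ is then unimodal for the graph joining entries that share a row or a column. Indeed, a sub-optimal entry $(i,j)$ has either $i\ne i_\star$ and $v_j>0$, or $j\ne j_\star$ and $u_i>0$. It is improved by $(i_\star,j)$ in the first case and by $(i,j_\star)$ in the second.

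The following benchmark is recalled only for context.

**Proposition 2** (Combes and Proutiere, 2014). *Suppose that $\mathcal A$ has regret $o(T^\alpha)$ for all $\alpha>0$ on every Bernoulli instance that is unimodal with respect to $G$. Then, on every such instance,*
$$
\liminf_{T\to\infty}\frac{R_{\boldsymbol\mu}(T,\mathcal A)}{\ln T}\ge\sum_{k\in\mathcal N(k_\star)}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_\star)}.
$$

### 2.2 Existing analyses

Combes and Proutiere (2014) attain this bound with OSUB, an algorithm based on confidence bounds. They split the regret according to whether the leader is optimal. The analyses of UTS, including ours, keep this split.

Paladino et al. (2017) handle a sub-optimal leader by a reduction to ordinary Thompson Sampling on its neighborhood. Trinh et al. (2020) object that this reduction is not justified, and give a detailed proof in two parts.

- For the optimal leader, they reduce to the analysis of Agrawal and Goyal (2013). That analysis bounds the expected inverse of a posterior tail probability, by cutting a binomial sum into four ranges and using sharp estimates of partial binomial sums.
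- For a sub-optimal leader, they extend the argument of Kaufmann et al. (2012) to show that its best neighbors are drawn polynomially often. This involves nested random intervals, an induction on the number of saturated arms, a treatment of tied best neighbors, and a further moment estimate taken from that paper.

The proof below needs none of these steps.

## 3. Analysis of Unimodal Thompson Sampling

### 3.1 The algorithm

Let $N_k(t)$ and $S_k(t)$ be the number of draws and the total reward of arm $k$ *before* round $t$, and let $\hat\mu_k(t)=S_k(t)/N_k(t)$.

> **Algorithm 1: UTS($\gamma$), for an integer $\gamma\ge2$.**
>
> Draw each arm once. Then, at each round $t>|V|$:
>
> 1. Choose a leader $L(t)\in\arg\max_{k\in V}\hat\mu_k(t)$. Let $\ell_k(t)$ be the number of rounds $s\in(|V|,t]$ with $L(s)=k$.
> 2. Sample independently $\theta_k(t)\sim\mathrm{Beta}(S_k(t)+1,\,N_k(t)-S_k(t)+1)$ for $k\in V$.
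> 3. If $\gamma$ divides $\ell_{L(t)}(t)$, draw $K(t)=L(t)$. This is a *forced round*.
> 4. Otherwise, draw $K(t)=\arg\max_{k\in\mathcal N^+(L(t))}\theta_k(t)$. This is a *sampling round*.

Unused samples are generated only for notational convenience. Ties for the leader may be broken by any rule based on the past and on independent randomness.

**Notation.** Sums $\sum_t$ range over $|V|<t\le T$. We write $\mathbb P_t$ for probability conditional on everything that precedes step 2 of round $t$. We realize the rewards of each arm as an infinite i.i.d. sequence, and let $S_{k,n}\sim\mathrm{Bin}(n,\mu_k)$ be the sum of its first $n$ terms. Thus $S_k(t)=S_{k,N_k(t)}$.

### 3.2 Regret upper bound

**Theorem 3** (Trinh et al., 2020). *Let $\boldsymbol\mu\in[0,1]^V$ be unimodal with respect to $G$. For every integer $\gamma\ge2$ and every $\epsilon>0$, there is a finite constant $C(\boldsymbol\mu,\gamma,\epsilon)$ such that, for all $T\ge1$,*
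$$
R_{\boldsymbol\mu}(T,\mathrm{UTS}(\gamma))\le(1+\epsilon)\sum_{k\in\mathcal N(k_\star)}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_\star)}\ln T+C(\boldsymbol\mu,\gamma,\epsilon).
$$

Hence UTS matches Proposition 2, in particular on the rank-one instances of Section 2.1. When $\mu_\star=1$ the divergences are infinite, and the theorem asserts that the regret is bounded.

### 3.3 Proof of Theorem 3

Fix $\delta>0$ such that any two distinct values of the means differ by more than $3\delta$. In particular $\delta<1/3$. If $\mu_\star<1$, continuity of $\mathrm{kl}$ allows us to require also that
$$
\mathrm{kl}(\mu_k+\delta,\mu_\star-2\delta)\ge\frac{\mathrm{kl}(\mu_k,\mu_\star)}{1+\epsilon}\qquad\text{for all }k\ne k_\star.\tag{1}
$$

Leader exploration lets us turn sums over rounds into sums over sample sizes.

**Lemma 4.** *For every arm $k$ and every function $g\ge0$,*
$$
\mathbb E\Big[\sum_t\mathbf 1\big(k\in\{L(t),K(t)\}\big)\,g\big(N_k(t),S_k(t)\big)\Big]\le\gamma\sum_{n\ge1}\mathbb E\big[g(n,S_{k,n})\big].
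$$

*Proof.* Fix $n$ and list the rounds with $N_k(t)=n$ and $k\in\{L(t),K(t)\}$. Drawing $k$ ends the list, so in every listed round before the last, $k$ is the leader and is not drawn. These rounds carry consecutive values of $\ell_k$, none divisible by $\gamma$. The list therefore has at most $\gamma$ rounds, and each contributes $g(n,S_{k,n})$. ∎

As a first application, let $M_k(t)$ be the event that $k\in\{L(t),K(t)\}$ and $|\hat\mu_k(t)-\mu_k|>\delta$. Lemma 4 and Hoeffding's inequality give
$$
\sum_t\mathbb P(M_k(t))\le\gamma\sum_{n\ge1}2e^{-2n\delta^2}\le\frac{\gamma}{\delta^2}.\tag{2}
$$

Every gap is at most $1$, and only arms of $\mathcal N^+(k_\star)$ are drawn when $k_\star$ leads. Therefore
$$
R_{\boldsymbol\mu}(T,\mathrm{UTS}(\gamma))\le|V|+\underbrace{\sum_{k\in\mathcal N(k_\star)}\Delta_k\sum_t\mathbb P\big(L(t)=k_\star,K(t)=k\big)}_{\mathcal R_1(T)}+\underbrace{\sum_{k\ne k_\star}\mathbb E[\ell_k(T)]}_{\mathcal R_2(T)}.
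$$

In $\mathcal R_1(T)$ the optimal arm is the leader, so Lemma 4 applies to it and concentration is enough. Appendix B proves the following bound.

**Lemma 5.** *For each $k\in\mathcal N(k_\star)$, there is a finite $C_k=C_k(\boldsymbol\mu,\gamma,\epsilon)$ such that*
$$
\sum_t\mathbb P\big(L(t)=k_\star,K(t)=k\big)\le\frac{(1+\epsilon)\ln T}{\mathrm{kl}(\mu_k,\mu_\star)}+C_k.
$$

For $\mathcal R_2(T)$, fix $k\ne k_\star$ and define
$$
A_k(t)=\{t\text{ is a sampling round},\ L(t)=k,\ \hat\mu_k(t)\le\mu_k+\delta\}.
$$
Of the $\ell_k(T)$ rounds led by $k$, only $\lfloor\ell_k(T)/\gamma\rfloor\le\ell_k(T)/2$ are forced. In each of the others, $M_k(t)$ or $A_k(t)$ holds. Thus
$$
\mathbb E[\ell_k(T)]\le2\sum_t\mathbb P(M_k(t))+2\sum_t\mathbb P(A_k(t)).\tag{3}
$$

On $A_k(t)$, *every* arm has empirical mean at most $\mu_k+\delta$, because $k$ is the leader. Each sample therefore falls below $\mu_k+2\delta$ with probability bounded away from zero, however few observations it is based on. When this happens for all its competitors, a better neighbor of $k$ wins as soon as its own sample exceeds that level. Appendix C turns this observation into the next lemma.

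**Lemma 6.** *For each $k\ne k_\star$,*
$$
\sum_t\mathbb P(A_k(t))\le\frac{\gamma}{4\delta^{2d+5}}.
$$

Combining (2), (3) and Lemmas 5 and 6 proves the theorem with
$$
C(\boldsymbol\mu,\gamma,\epsilon)=|V|\Big(1+\frac{2\gamma}{\delta^2}+\frac{\gamma}{2\delta^{2d+5}}\Big)+\sum_{k\in\mathcal N(k_\star)}C_k.\qquad∎
$$

## 4. Related Work on Thompson Sampling and Unimodal Bandits

The closest work is Trinh et al. (2020), to whom Theorem 3 belongs. Several of our tools come from Agrawal and Goyal (2013). One is the pair of thresholds in Appendix B. Another is the idea of charging a round to the draws of a better arm, weighted by an inverse posterior tail. Bounding that tail by a single binomial term, and summing the resulting likelihood ratios, also appears in the small-sample case of their inverse-tail estimate. Our contribution is to show that this easy part suffices for UTS. Under a well-estimated sub-optimal leader, the better neighbor is necessarily underestimated, so the harder ranges of their sum never occur. Under the optimal leader, no inverse tail is needed at all.

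Bounding sampling probabilities by comparison with the best empirical mean is standard for Minimum Empirical Divergence algorithms (Honda and Takemura, 2011; Bian and Jun, 2022). Baudry et al. (2023) modify Thompson Sampling in order to obtain such bounds. Inequality (6) below is of the same kind, but holds for UTS unmodified.

Other work on unimodal bandits concerns different algorithms. Saber et al. (2021) give a concise analysis of the index policy IMED-UB. They also use the fact that a well-estimated sub-optimal leader has an underestimated neighbor. Yang et al. (2021) state an asymptotically optimal bound for a variant of UTS without forced rounds. Neither result covers UTS($\gamma$), and we use neither.

## 5. Conclusion

The optimality of UTS follows from two properties of the leader: it is drawn regularly, and its empirical mean dominates all the others. The first gives Lemma 4 and the second gives Lemma 6. Because rounds are counted through the sample size of one arm at a time, overlapping neighborhoods and ties between means need no special treatment. Lemma 4 does rely on forced rounds, so we make no claim about the variant without leader exploration.

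## Appendix A. Standard Results

**Lemma 7** (Chernoff–Hoeffding bound; Hoeffding, 1963). *Let $B\sim\mathrm{Bin}(n,y)$ and $x\in[0,1]$. If $x\le y$, then $\mathbb P(B\le nx)\le e^{-n\,\mathrm{kl}(x,y)}$. If $x\ge y$, then $\mathbb P(B\ge nx)\le e^{-n\,\mathrm{kl}(x,y)}$. Moreover, $\mathrm{kl}(x,y)\ge2(x-y)^2$.*

Write $b_{n,y}(s)=\binom ns y^s(1-y)^{n-s}$. The next lemma follows from the classical link between Beta and binomial distributions.

**Lemma 8.** *Let $\theta\sim\mathrm{Beta}(s+1,n-s+1)$, with integers $n\ge1$ and $0\le s\le n$, and let $y\in(0,1)$.*

- *(a) If $s/n\le x\le y$, then $\mathbb P(\theta\ge y)\le e^{-n\,\mathrm{kl}(x,y)}$.*
- *(b) If $s/n\ge x\ge y$, then $\mathbb P(\theta\le y)\le e^{-n\,\mathrm{kl}(x,y)}$.*
- *(c) In all cases, $\mathbb P(\theta>y)\ge(1-y)\,b_{n,y}(s)$.*

*Proof.* Realize $\theta$ as the $(s+1)$-th smallest of $n+1$ independent uniform variables on $[0,1]$. Let $B\sim\mathrm{Bin}(n,y)$ count those among the first $n$ that are at most $y$. Then $\theta>y$ implies $B\le s$, and $\theta\le y$ implies $B\ge s$. Since $\theta$ has no atoms, Lemma 7 gives (a) and (b). If $B=s$ and the last variable exceeds $y$, then $\theta>y$, which gives (c). ∎

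We also use, for $a>0$, the elementary bounds
$$
\sum_{n\ge1}e^{-an}\le\frac1a,\qquad\sum_{n\ge1}ne^{-an}=\frac1{4\sinh^2(a/2)}\le\frac1{a^2}.
$$

## Appendix B. Proof of Lemma 5

Let $x=\mu_k+\delta$ and $y=\mu_\star-2\delta$, so that $0<x<y<1$. For a real $m\ge0$ chosen below, set
$$
E_t=\{L(t)=k_\star,\ \hat\mu_{k_\star}(t)\ge\mu_\star-\delta,\ \hat\mu_k(t)\le x,\ N_k(t)>m\}.
$$
If $L(t)=k_\star$ and $K(t)=k$, then $\theta_k(t)\ge\theta_{k_\star}(t)$. If in addition $E_t$ fails, then either $M_{k_\star}(t)\cup M_k(t)$ holds, or $k$ is drawn with $1\le N_k(t)\le m$. The latter happens at most $m$ times. By (2),
$$
\sum_t\mathbb P\big(L(t)=k_\star,K(t)=k\big)\le m+\frac{2\gamma}{\delta^2}+\mathbb E\Big[\sum_t\mathbf 1(E_t)\,\mathbb P_t\big(\theta_k(t)\ge\theta_{k_\star}(t)\big)\Big].\tag{4}
$$
On $E_t$, Lemma 8(a) gives
$$
\mathbb P_t(\theta_k(t)\ge z)\le e^{-m\,\mathrm{kl}(x,z)}\qquad\text{for }z\in[x,1).\tag{5}
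$$

**The case $\mu_\star<1$.** Take $m=\ln T/\mathrm{kl}(x,y)$. On $E_t$, by (5) and Lemma 8(b),
$$
\mathbb P_t\big(\theta_k(t)\ge\theta_{k_\star}(t)\big)\le\mathbb P_t(\theta_k(t)\ge y)+\mathbb P_t(\theta_{k_\star}(t)\le y)\le\frac1T+e^{-2\delta^2N_{k_\star}(t)}.
$$
By Lemma 4 applied to $k_\star$, the last term of (4) is at most $1+\gamma/(2\delta^2)\le\gamma/\delta^2$. Together with (1), this proves the lemma with $C_k=3\gamma/\delta^2$.

**The case $\mu_\star=1$.** Take $m=2/(1-x)$. Binary entropy is at most $\ln2$, so $\mathrm{kl}(x,z)\ge-\ln2-(1-x)\ln(1-z)$. Hence (5) yields
$$
\mathbb P_t(\theta_k(t)\ge z)\le2^m(1-z)^2.
$$
This also holds for $z<x$, since the right side then exceeds $2^m(1-x)^2\ge e^{-m\,\mathrm{kl}(x,x)}=1$. The optimal arm always pays $1$, so $\theta_{k_\star}(t)\sim\mathrm{Beta}(n+1,1)$ with $n=N_{k_\star}(t)$. By independence of the samples, on $E_t$,
$$
\mathbb P_t\big(\theta_k(t)\ge\theta_{k_\star}(t)\big)\le2^m\int_0^1(1-z)^2(n+1)z^n\,dz=\frac{2^{m+1}}{(n+2)(n+3)}.
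$$
These terms sum over $n\ge1$ to $2^{m+1}/3\le2^m$. By Lemma 4, the right side of (4) is at most $C_k=m+2\gamma/\delta^2+\gamma2^m$, which does not depend on $T$. ∎

## Appendix C. Proof of Lemma 6

Let $j$ be any neighbor of $k$ with $\mu_j>\mu_k$, and set $y=\mu_k+2\delta$. Then $\mu_j>y+\delta$, and in particular $1-y>\delta$.

**One round.** On $A_k(t)$, every arm $a$ has $\hat\mu_a(t)\le\hat\mu_k(t)\le y-\delta$ and $N_a(t)\ge1$. Lemma 8(a) gives
$$
\mathbb P_t(\theta_a(t)<y)\ge1-e^{-2\delta^2}\ge\delta^2.
$$
Arm $j$ is drawn if its sample exceeds $y$ and the other samples in $\mathcal N^+(k)$, at most $d$ in number, are below $y$. By independence and Lemma 8(c),
$$
\mathbb P_t(K(t)=j)\ge\delta^{2d+1}\,b_{N_j(t),y}\big(S_j(t)\big)\qquad\text{on }A_k(t).\tag{6}
$$
Define $g(n,s)=\mathbf 1(s\le ny)/b_{n,y}(s)$. Since $\hat\mu_j(t)\le y$ on $A_k(t)$, inequality (6) implies
$$
\mathbf 1(A_k(t))\le\delta^{-2d-1}\,g\big(N_j(t),S_j(t)\big)\,\mathbb P_t(K(t)=j).
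$$

**Summing over rounds.** Taking expectations and applying Lemma 4 to arm $j$, we get
$$
\sum_t\mathbb P(A_k(t))\le\frac{\gamma}{\delta^{2d+1}}\sum_{n\ge1}\mathbb E[g(n,S_{j,n})]=\frac{\gamma}{\delta^{2d+1}}\sum_{n\ge1}\ \sum_{0\le s\le ny}\frac{b_{n,\mu_j}(s)}{b_{n,y}(s)}.
$$
The inner sum has at most $n$ terms, because $y<1$. As $\mu_j>y$ and $s\le ny$, each term satisfies
$$
\Big(\frac{\mu_j}{y}\Big)^{s}\Big(\frac{1-\mu_j}{1-y}\Big)^{n-s}\le\Big(\frac{\mu_j}{y}\Big)^{ny}\Big(\frac{1-\mu_j}{1-y}\Big)^{n(1-y)}=e^{-n\,\mathrm{kl}(y,\mu_j)}\le e^{-2n\delta^2}.
$$
The double sum is thus at most $\sum_{n\ge1}ne^{-2n\delta^2}\le1/(4\delta^4)$, which proves the lemma. ∎

**Remark** (not needed for Theorem 3). The exponential dependence on $d$ can be removed by borrowing the notion of a saturated arm from Agrawal and Goyal (2012). Let $n_0=\ln(2d)/(2\delta^2)$. Let $D_t$ be the event that the arm drawn is either $j$ or some $a\in\mathcal N^+(k)\setminus\{j\}$ with $N_a(t)\le n_0$.

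On $A_k(t)$, an arm with more than $n_0$ draws has its sample above $y$ with probability at most $1/(2d)$. A union bound therefore gives $\mathbb P_t(D_t)\ge\frac\delta2\,b_{N_j(t),y}(S_j(t))$. For each value of $N_j(t)$, the event $D_t$ occurs at most $1+dn_0$ times. The same summation then yields
$$
\sum_t\mathbb P(A_k(t))\le\frac{1+dn_0}{2\delta^5}.
$$
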